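\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp estimates for the quantized tensor train ranks for the power functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest quantized tensor train (QTT) rank with which the vector $(k^{-\alpha})_{k=1}^{2^d}$, $\alpha\ge1$, can be approximated to accuracy $\varepsilon$ in the Frobenius norm. Let $\rho$ be the least integer with $8^\rho\rho!\ge1/\varepsilon$, so that $\rho\sim\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. We prove that this rank is at most $\rho+20$ for all $d$, and at least $\rho-C_\alpha$ once $2^d\ge C_\alpha\rho^8$. More generally, for every Hamburger moment sequence whose Hankel matrix has norm at most one, rank $2\rho+32$ suffices, and the factor $2$ cannot be lowered for this class. This replaces the estimate $O(d\ln(d/\varepsilon))$ of Matveev and Smirnov.
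\end{abstract}

\section{Introduction}

Power functions $f(k)=k^{-\alpha}$ describe cluster size distributions in many models of aggregation \cite{Leyvraz}. Computations for such models involve very long vectors, and these can be stored in the quantized tensor train format \cite{Timokhin}. In this format \cite{Os09,Khoromskij} a vector of length $2^d$ is indexed by binary digits, and the resulting tensor is approximated by a tensor train \cite{Os11}
$$T(i_1,\dots,i_d)=G_1(i_1)G_2(i_2)\cdots G_d(i_d),\qquad i_s\in\{0,1\}.$$
Here $G_s(i_s)$ is an $R_{s-1}\times R_s$ matrix and $R_0=R_d=1$. The cost of the format is governed by the ranks $R_s$, so one wants to know how they depend on $d$ and on the accuracy $\varepsilon$.

Matveev and Smirnov \cite[Theorem~1]{MS} studied this question for Hamburger moment sequences that are also Fourier coefficients of a function bounded by $M$. This class contains the power functions with $\alpha\ge1$. They proved that the ranks
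\begin{equation}\label{eq:MS}
C\,d\,\bigl(\ln d+\ln(1/\varepsilon)+\ln M+1\bigr)
\end{equation}
suffice for accuracy $\varepsilon$ in the Frobenius norm. Their proof rests on the singular value estimates of Beckermann and Townsend \cite{BT} for positive semi-definite Hankel matrices. A structure-preserving version of those estimates, with rank $O(d\ln(1/\varepsilon))$ for matrices of size $2^d$, was found later in \cite{KMS}.

Another approach uses piecewise polynomial approximation. Grasedyck \cite{Grasedyck} showed that for an asymptotically smooth function with $m$ singularities the rank $C+\log_2(1/\varepsilon)+2m$ gives pointwise accuracy $\varepsilon$. Related estimates for smooth functions and functions with sharp features are in \cite{Vysotsky,Lindsey}. For the power functions this approach leads to ranks $O(\ln(1/\varepsilon))$, the best order that we have found in the literature. We know of no earlier lower estimates for these functions.

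In this work we show that the logarithmic order is not optimal, and we find the optimal one. For $0<\varepsilon<1$ put
\begin{equation}\label{eq:rho}
\rho(\varepsilon)=\min\{n\in\mathbb N:\ 8^n\,n!\ge1/\varepsilon\}.
\end{equation}
With $\ell=\ln(1/\varepsilon)$, Stirling's formula gives
$$\rho(\varepsilon)=\frac{\ell}{\ln\ell-\ln\ln\ell+\ln(8/e)+o(1)},\qquad\varepsilon\to0.$$
Theorem~\ref{th:upper} replaces \eqref{eq:MS}, under the same assumptions, by $2\rho(\varepsilon/M)+32$. If the representing measure is supported on $[0,1]$, the estimate becomes $\rho(\varepsilon/M)+19$. Theorem~\ref{th:power} shows that for each $\alpha\ge1$ the optimal rank of $k^{-\alpha}$ is $\rho(\varepsilon)+O_\alpha(1)$, provided that $2^d\ge C_\alpha\rho(\varepsilon)^8$. Theorem~\ref{th:two} shows that the factor $2$ is necessary for the whole class.

The proof of the upper estimate uses the fact that, for a measure on $[0,1]$, all minors of the unfolding matrices are nonnegative. We keep the few rows next to the singularity unchanged, as in the piecewise polynomial constructions. For the other rows we average the error of cross approximation over all crosses, an idea taken from volume sampling \cite{DRVW} and from Zamarashkin and Osinsky \cite{ZO}. This leads to an extremal problem for point configurations, which we estimate with the Tricomi--Carlitz polynomials \cite{Carlitz}. The same polynomials give the lower estimate for the power functions.

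\section{Upper estimates for QTT-ranks}

Let $f=\{f(k)\}_{k\ge1}$ be a real sequence. As in \cite{MS}, $Q(d,f)$ denotes the vector $(f(1),\dots,f(2^d))$ reshaped to a $2\times\dots\times2$ tensor. For $1\le s\le d-1$ and $L=2^{d-s}$, its $s$-th unfolding matrix is
$$A(s,d,f)=\bigl(f(iL+j+1)\bigr)_{0\le i<2^s,\ 0\le j<L}.$$
We write $R(d,f,\varepsilon)$ for the least $R$ such that some tensor $T$ with all tensor train ranks at most $R$ satisfies $\|Q(d,f)-T\|_F\le\varepsilon$. For a sequence, a vector or a matrix, $\|\cdot\|_1$ is the sum of the absolute values of all entries.

We call $f$ a \emph{moment sequence} if
$$f(k)=\int_{\mathbb R}t^{k-1}\,d\mu(t),\qquad k\in\mathbb N,$$
for a positive Borel measure $\mu$. Its Hankel matrix is $H(f)=(f(i+j-1))_{i,j\ge1}$, and $\|H(f)\|_2$ is the operator norm on square-summable sequences. If $f(k)$, $k\ge1$, are Fourier coefficients of a function essentially bounded by $M$, then $\|H(f)\|_2\le M$ \cite{Nehari}. So the assumption $\|H(f)\|_2\le M$ covers all sequences in \cite[Theorem~1]{MS}.

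\begin{proposition}\label{pr:decay}
If $f$ is a moment sequence and $\|H(f)\|_2\le M$, then $\mu$ is concentrated on $(-1,1)$ and
$$\int|t|^{k-1}d\mu(t)\le 4M/k,\qquad k\in\mathbb N.$$
\end{proposition}

\begin{proof}
The diagonal entries of $H(f)$ are bounded, so $\mu$ is supported on $[-1,1]$. The quadratic form of $H(f)$ at the vector with ones in positions $1,3,\dots,2m-1$ and zeros elsewhere gives
$$Mm\ge\int(1+t^2+\dots+t^{2m-2})^2d\mu\ge m^2\int t^{4m-4}d\mu.$$
Take $m=\lceil k/4\rceil$, for which $4m-4\le k-1$. This proves the inequality, which in turn excludes atoms at $\pm1$.
\end{proof}

The next proposition collects the classical results that we use.

\begin{proposition}\label{pr:classical}
The following statements hold.
\begin{enumerate}
\item\label{it:tt} Suppose that, for each $s$, the $s$-th unfolding of a tensor $Q$ is within $\varepsilon_s$ in the Frobenius norm of a matrix of rank at most $R_s$. Then there is a tensor $T$ with tensor train ranks at most $R_s$ and $\|Q-T\|_F^2\le\sum_s\varepsilon_s^2$.

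\item\label{it:andreief} If the products $\phi_i\psi_j$, $1\le i,j\le r$, are integrable with respect to $\nu$, then
$$\det\Bigl(\int\phi_i\psi_j\,d\nu\Bigr)=\frac1{r!}\int\det(\phi_i(x_a))\det(\psi_j(x_a))\,d\nu(x_1)\cdots d\nu(x_r).$$

\item\label{it:schur} Let $z_1,\dots,z_r\in(0,1)$. For integers $0\le i_1<\dots<i_r$ the determinant $\det(z_a^{i_b})$ has the sign of $\prod_{a<b}(z_b-z_a)$, and
$$\sum_{0\le i_1<\dots<i_r}|\det(z_a^{i_b})|=\prod_a\frac1{1-z_a}\prod_{a<b}\frac{|z_a-z_b|}{1-z_az_b}.$$

\item\label{it:carlitz} The weights $w_k=k^{k-1}e^{-k}/k!$, $k\ge1$, have sum one. The monic polynomials $P_m$, $\deg P_m=m$, orthogonal with these weights at the points $1/k$ satisfy
$$\sum_{k\ge1}w_kP_m(1/k)^2=\frac1{(2m+1)!}.$$

\item\label{it:markov} Let $p$ be a real polynomial of degree at most $D$, where $D\ge1$. If every point of a compact interval $J$ is within $|J|/(4D^2)$ of a finite set $Y\subset J$, then $\max_J|p|\le2\max_Y|p|$. Also, $|p(-x)|\le(4x+2)^D\max_{[0,1]}|p|$ for $x\ge0$.
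\end{enumerate}
\end{proposition}

\begin{proof}
Statement \eqref{it:tt} is \cite[Theorem~2.2]{Os11}, and \eqref{it:andreief} is Andr\'eief's identity, also called the basic composition formula \cite{Karlin}. In \eqref{it:schur} each determinant is the Vandermonde determinant times a Schur polynomial, and the sum of all Schur polynomials is given in \cite[Section~I.5, Example~4]{Macdonald}.

For \eqref{it:carlitz} consider the Tricomi--Carlitz polynomials with parameter one, given by $p_0=1$, $p_1=x$ and $p_{m+1}=xp_m-p_{m-1}/(m+1)$. They are orthogonal for the probability measure with masses $w_k/2$ at $\pm k^{-1/2}$; see \cite{Carlitz} or \cite[Chapter~VI]{Chihara}. By the recurrence, the squared norm of $p_m$ is $1/(m+1)!$. It remains to put $P_m(x^2)=p_{2m}(x)$.

The first part of \eqref{it:markov} follows from Markov's inequality $\max_J|p'|\le2D^2|J|^{-1}\max_J|p|$. The second follows from the extremal growth of Chebyshev polynomials outside the interval. For both facts see \cite{Rivlin}.
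\end{proof}

The factor $8^n n!$ in \eqref{eq:rho} arises as the product of $2^n$ and $4^nn!$, which come from the next two propositions. For $\lambda,\lambda'>0$ put
$$\kappa(\lambda,\lambda')=|\lambda-\lambda'|\,\frac{|e^{-\lambda}-e^{-\lambda'}|}{1-e^{-\lambda-\lambda'}}.$$

\begin{proposition}\label{pr:fekete}
Let $n\ge1$, $N=n+1$ and $0<\lambda_0<\dots<\lambda_n$. Then
$$\prod_{a<b}\kappa(\lambda_a,\lambda_b)\le(2e^2N^4)^N\,2^{-nN/2}\exp\Bigl(2\sum_a\lambda_a\Bigr).$$
\end{proposition}

\begin{proof}
Let $\Omega=\{0<\xi_0<\dots<\xi_n\}$. We estimate from both sides the integral
$$Z=\int_\Omega F(\xi)\,d\xi,\qquad F(\xi)=\prod_{a<b}\kappa(\xi_a,\xi_b)\prod_ae^{-\xi_a}.$$

\emph{Estimate from above.} We have $e^{-\xi}\le\xi/(e^\xi-1)$. Hence Proposition~\ref{pr:classical}~\eqref{it:schur} with $z_a=e^{-\xi_a}$ gives, on $\Omega$,
$$F(\xi)\le\det(\xi_a^{m+1})_{a,m=0}^n\sum_{1\le k_0<\dots<k_n}\bigl|\det(e^{-k_i\xi_a})_{a,i=0}^n\bigr|.$$
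Each determinant has constant sign on $\Omega$. By Proposition~\ref{pr:classical}~\eqref{it:andreief}, the term with indices $k_0,\dots,k_n$ has the integral
$$\bigl|\det\bigl((m+1)!\,k_i^{-m-2}\bigr)\bigr|=\bigl|\det\bigl(k_i^{-2}P_m(1/k_i)\bigr)\bigr|\prod_{m=0}^n(m+1)!.$$
Expanding the last determinant and summing over $k_0<\dots<k_n$, we get
$$Z\le\prod_{m=0}^n\Bigl((m+1)!\sum_{k\ge1}k^{-2}|P_m(1/k)|\Bigr).$$
Since $k!\le ek^{k+1/2}e^{-k}$, we have $\sum_kk^{-4}/w_k\le e\sum_kk^{-5/2}<4$. By the Cauchy--Schwarz inequality the inner sum is therefore at most $2/\sqrt{(2m+1)!}\le2/(2^mm!)$. Thus
\begin{equation}\label{eq:Z}
Z\le(2N)^N2^{-nN/2}.
\end{equation}

\emph{Estimate from below.} Write
$$\kappa(\lambda,\lambda')=\kappa_0(\lambda,\lambda')\frac{\varphi(\lambda-\lambda')}{\varphi(\lambda+\lambda')},\qquad\kappa_0(\lambda,\lambda')=\frac{(\lambda-\lambda')^2}{\lambda+\lambda'},\qquad\varphi(x)=\frac{\sinh(x/2)}{x/2}.$$
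Here $|(\ln\varphi)'|\le1/2$ on $\mathbb R$. Moreover, $\kappa_0=2/(p^{-2}+q^{-2})$ with $p=|\sqrt\lambda-\sqrt{\lambda'}|$ and $q=\sqrt\lambda+\sqrt{\lambda'}$, so $\kappa_0$ increases with $p$ and with $q$. Consider the points of $\Omega$ of the form
$$\xi_a=(\sqrt{\lambda_a}+\delta_a)^2,\qquad0<\delta_0<\dots<\delta_n<1/N.$$
Since $d\xi_a/d\delta_a\ge2\delta_a$, they fill a set of volume at least $N^{-2N}/N!\ge N^{-3N}$.

At these points $\kappa_0(\xi_a,\xi_b)\ge\kappa_0(\lambda_a,\lambda_b)$, and the shifts $h_a=\xi_a-\lambda_a$ satisfy $0\le h_a\le(\lambda_a+2)/N$. Hence $\kappa(\xi_a,\xi_b)\ge\kappa(\lambda_a,\lambda_b)e^{-h_a-h_b}$, and
$$F(\xi)\ge F(\lambda)\exp\Bigl(-N\sum_ah_a\Bigr)\ge\exp\Bigl(-2N-2\sum_a\lambda_a\Bigr)\prod_{a<b}\kappa(\lambda_a,\lambda_b).$$
We integrate over this set and compare with \eqref{eq:Z}.
\end{proof}

\begin{proposition}\label{pr:dist}
Let $L>n\ge1$ be integers and put $v(\lambda)=(e^{-j\lambda/L})_{j=0}^{L-1}$. For distinct positive $\lambda_0,\dots,\lambda_n$, in any order, the Euclidean distance from $v(\lambda_0)$ to the span of $v(\lambda_1),\dots,v(\lambda_n)$ is at most
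$$\frac{2\sqrt L}{4^nn!}\prod_{b=1}^n|\lambda_0-\lambda_b|\,e^{|\lambda_0-\lambda_b|/(2L)}.$$
\end{proposition}

\begin{proof}
Put $t_a=e^{-\lambda_a/L}$. By duality, the distance is the maximum of $|p(t_0)|$ over real polynomials $p$ of degree less than $L$ that vanish at $t_1,\dots,t_n$ and whose coefficient vector has Euclidean norm at most one. For such $p$ define the polynomial
$$q(z)=p(z)\prod_{b=1}^n\frac{\sqrt{t_b}\,(z-1)}{z-t_b}=\sum_{j=0}^{L-1}q_jz^j.$$
On the unit circle $|z-t_b|^2=(1-t_b)^2+t_b|z-1|^2$, so $|q|\le|p|$ there. By Parseval's identity $\sum q_j^2\le1$.

Since $q$ has a zero of order at least $n$ at $1$, we have $\sum_jq_j\,r(j/L)=0$ for every polynomial $r$ of degree less than $n$. Let $r$ interpolate $e^{-\lambda_0y}$ at the $n$ Chebyshev nodes of $[0,1]$. The interpolation error on $[0,1]$ is at most $2\lambda_0^n/(4^nn!)$, so
$$|q(t_0)|=\Bigl|\sum_jq_j\bigl(e^{-\lambda_0j/L}-r(j/L)\bigr)\Bigr|\le\frac{2\sqrt L\,\lambda_0^n}{4^nn!}.$$
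To pass from $q(t_0)$ to $p(t_0)$, we use $x\le\sinh x\le xe^x$ for $x\ge0$:
$$\frac{|t_0-t_b|}{\sqrt{t_b}\,(1-t_0)}=\frac{\sinh(|\lambda_0-\lambda_b|/(2L))}{\sinh(\lambda_0/(2L))}\le\frac{|\lambda_0-\lambda_b|}{\lambda_0}\,e^{|\lambda_0-\lambda_b|/(2L)}.$$
Multiplying these inequalities gives the claim.
\end{proof}

We can now approximate an unfolding matrix without its first six rows. The error does not depend on the size of the matrix.

\begin{proposition}\label{pr:unfolding}
Let $g$ be a summable moment sequence of a positive measure $\nu$ on $[0,1)$. For all $L,n\ge1$ the matrix
$$B=\bigl(g((i+6)L+j+1)\bigr)_{i\ge0,\ 0\le j<L}$$
has an approximation $B'$ of rank at most $n$ such that
$$\|B-B'\|_F\le\|B-B'\|_1\le\eta_n\|g\|_1,\qquad\eta_n=\frac{450\,(n+1)^{10}}{8^nn!}.$$
\end{proposition}

\begin{proof}
We may assume that $\operatorname{rank}B>n$, and hence $L>n$. Let $S_r$ be the sum of the absolute values of all $r\times r$ minors of $B$. Then $S_r\le\|B\|_1^r<\infty$ and $S_n>0$.

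\emph{Averaging over crosses.} For a nonsingular $n\times n$ submatrix $B[I,J]$ put $B_{IJ}=B[:,J]\,B[I,J]^{-1}B[I,:]$. The difference $B-B_{IJ}$ vanishes in the rows $I$ and in the columns $J$. By the Schur complement formula, its other entries satisfy
$$|\det B[I,J]|\cdot|(B-B_{IJ})_{ij}|=|\det B[I\cup\{i\},J\cup\{j\}]|.$$
When we sum over $I,J,i,j$, each minor of order $n+1$ occurs at most $(n+1)^2$ times. So for some $I,J$,
\begin{equation}\label{eq:cross}
\|B-B_{IJ}\|_1\le(n+1)^2S_{n+1}/S_n.
\end{equation}

\emph{An integral for $S_r$.} An atom of $\nu$ at $0$ does not contribute to $B$. We remove it, substitute $t=e^{-\lambda/L}$, and keep the letter $\nu$ for the resulting measure on $(0,\infty)$. Then
\begin{equation}\label{eq:mass}
B_{ij}=\int e^{-i\lambda}e^{-j\lambda/L}e^{-6\lambda}d\nu(\lambda),\qquad\int\frac{L}{\lambda}\,d\nu(\lambda)\le\int\frac{d\nu(\lambda)}{1-e^{-\lambda/L}}\le\|g\|_1.
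\end{equation}
For a tuple $\Lambda$ of $r$ positive numbers, let $U(\Lambda)$ be the sum of the absolute values of all $r\times r$ minors of the matrix with columns $(e^{-i\lambda})_{i\ge0}$, $\lambda\in\Lambda$. Define $V(\Lambda)$ in the same way from the columns $v(\lambda)$, and put
$$W(\Lambda)=U(\Lambda)V(\Lambda)\prod_{\lambda\in\Lambda}e^{-6\lambda}.$$
Apply Proposition~\ref{pr:classical}~\eqref{it:andreief} to a minor of $B$. Both determinants under the integral consist of increasing integer powers of the numbers $e^{-\lambda/L}$, so by Proposition~\ref{pr:classical}~\eqref{it:schur} they have the same sign. There is thus no cancellation, and summation over all minors gives the equality
\begin{equation}\label{eq:Sr}
S_r=\frac1{r!}\int W\,d\nu^{\otimes r}.
\end{equation}

\emph{Removing one point.} Let $\Lambda=(\lambda_0,\dots,\lambda_n)$ have distinct entries, and let $\Lambda_a$ be $\Lambda$ without $\lambda_a$. By Proposition~\ref{pr:classical}~\eqref{it:schur},
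$$U(\Lambda)=\frac{U(\Lambda_a)}{1-e^{-\lambda_a}}\prod_{b\ne a}\frac{|e^{-\lambda_a}-e^{-\lambda_b}|}{1-e^{-\lambda_a-\lambda_b}}.$$
Let $y$ be the orthogonal projection of $v(\lambda_a)$ onto the span of the other $v(\lambda_b)$. Subtracting $y$ from the column $v(\lambda_a)$ and expanding each minor along this column, we obtain
$$V(\Lambda)\le V(\Lambda_a)\|v(\lambda_a)-y\|_1\le V(\Lambda_a)\sqrt L\,\|v(\lambda_a)-y\|_2.$$
Now Proposition~\ref{pr:dist} and the inequality $e^{-\lambda}/(1-e^{-\lambda})\le1/\lambda$ give
$$W(\Lambda)\le\frac{2\,\Pi_a}{4^nn!}\cdot\frac L{\lambda_a}\,W(\Lambda_a),\qquad\Pi_a=e^{-5\lambda_a}\prod_{b\ne a}\kappa(\lambda_a,\lambda_b)\,e^{|\lambda_a-\lambda_b|/(2L)}.$$
Since $L>n$, we have $\sum_a\sum_{b\ne a}|\lambda_a-\lambda_b|/(2L)\le\sum_a\lambda_a$. Therefore, by Proposition~\ref{pr:fekete},
$$\prod_{a=0}^n\Pi_a\le\exp\Bigl(-4\sum_a\lambda_a\Bigr)\prod_{a<b}\kappa(\lambda_a,\lambda_b)^2\le\bigl(4e^4(n+1)^82^{-n}\bigr)^{n+1}.$$
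So $\Pi_a\le4e^4(n+1)^82^{-n}$ for at least one $a$, and consequently
$$W(\Lambda)\le\frac{8e^4(n+1)^8}{8^nn!}\sum_{a=0}^n\frac L{\lambda_a}\,W(\Lambda_a).$$
This also holds if two entries of $\Lambda$ coincide, because then $W(\Lambda)=0$. Integrating and using \eqref{eq:mass} and \eqref{eq:Sr}, we find
$$S_{n+1}\le\frac{8e^4(n+1)^8}{8^nn!}\,\|g\|_1S_n.$$
Since $8e^4<450$, the claim follows from \eqref{eq:cross}.
\end{proof}

\begin{theorem}\label{th:upper}
Let $f$ be a moment sequence with $\|H(f)\|_2\le M$. For all $d\in\mathbb N$ and $0<\varepsilon<M$,
$$R(d,f,\varepsilon)\le2\rho(\varepsilon/M)+32.$$
If the measure $\mu$ is supported on $[0,1]$, then
$$R(d,f,\varepsilon)\le\rho(\varepsilon/M)+19.$$
In both cases the approximating tensor can be chosen so that, in addition, $R_s=1$ whenever $2^{d-s}\ge256M^2/\varepsilon^2$.
\end{theorem}

\begin{proof}
By scaling we may take $M=1$. Put $\ell=\ln(1/\varepsilon)$, $\rho=\rho(\varepsilon)$ and $n=\rho+13$.

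First we pass to a summable sequence. Let $\delta=\varepsilon^2/128$ and $\tilde f(k)=f(k)e^{-\delta(k-1)}$. By Proposition~\ref{pr:decay},
\begin{equation}\label{eq:damp}
\sum_k|f(k)-\tilde f(k)|^2\le16\sum_k\min(\delta^2,k^{-2})\le32\delta=\varepsilon^2/4.
\end{equation}
Splitting $\mu$ into its parts on $[0,1)$ and $(-1,0)$, we write $\tilde f(k)=g_+(k)+(-1)^{k-1}g_-(k)$, where $g_\pm$ are moment sequences of positive measures on $[0,1)$. Again by Proposition~\ref{pr:decay},
$$\|g_+\|_1+\|g_-\|_1\le4\sum_k\frac{e^{-\delta(k-1)}}k\le4\bigl(1+\ln(2/\delta)\bigr)\le28(1+\ell).$$

Next we approximate the unfoldings of $Q(d,\tilde f)$. Let $L=2^{d-s}$ and $L_*=256/\varepsilon^2$. If $L\ge L_*$, we keep only the first row. The squared error is at most $\sum_{k>L}16/k^2\le16/L$. The sum of these squared errors over all such $s$ is at most $32/L_*=\varepsilon^2/8$.

There are at most $\log_2L_*\le8(1+\ell)$ other unfoldings. In each of them we keep the first six rows, and for any remaining rows we apply Proposition~\ref{pr:unfolding} to $g_+$ and to $g_-$. As $L$ is even, the factor $(-1)^{k-1}$ only changes the signs of columns. The resulting matrix has rank at most $2n+6=2\rho+32$, and at most $n+6=\rho+19$ if $g_-=0$. Its error is at most $28(1+\ell)\eta_n$. The sum of the squares of these errors is at most $\varepsilon^2/8$ provided that
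\begin{equation}\label{eq:need}
224\,(1+\ell)^{3/2}\eta_n\le\varepsilon.
\end{equation}
By the definition of $\rho$,
$$1+\ell\le1+\rho\ln(8\rho)\le(\rho+1)^2,\qquad8^nn!\ge\varepsilon^{-1}8^{13}(\rho+1)^3(\rho+4)^{10}.$$
Also $n+1\le\frac72(\rho+4)$. So \eqref{eq:need} follows from $224\cdot450\cdot(7/2)^{10}<3\cdot10^{10}<8^{13}$.

Proposition~\ref{pr:classical}~\eqref{it:tt} now gives a tensor $T$ with the required ranks and $\|Q(d,\tilde f)-T\|_F\le\varepsilon/2$. Together with \eqref{eq:damp} this proves the theorem.
\end{proof}

\begin{remark}
For $\varepsilon\ge M$ one can take $T=0$, since $f$ is the first column of $H(f)$. For small $\varepsilon/M$ and $\ell=\ln(M/\varepsilon)$, only $O(\ell)$ ranks in Theorem~\ref{th:upper} exceed one. The tensor train therefore has at most $2d+O(\ell^3/\ln^2\ell)$ parameters.
\end{remark}

\begin{remark}\label{rem:power}
As noted in \cite{MS}, $k^{-\alpha}$ is the moment sequence of the measure $(-\ln t)^{\alpha-1}dt/\Gamma(\alpha)$ on $[0,1]$. Hence, for $\alpha\ge1$ and $\beta\ge0$, the sequence $f(k)=k^{-\alpha}e^{-\beta k}$ is also represented by a measure on $[0,1]$. Since $0<f(k)\le1/k$, Hilbert's inequality gives $\|H(f)\|_2\le\pi$. As $\rho(\varepsilon/\pi)\le\rho(\varepsilon)+1$, we obtain $R(d,f,\varepsilon)\le\rho(\varepsilon)+20$ for all $d$ and $0<\varepsilon<1$.
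\end{remark}

\section{Lower estimates for QTT-ranks}

If all tensor train ranks of $T$ are at most $n$, then every submatrix of an unfolding of $T$ has rank at most $n$. Hence
\begin{equation}\label{eq:lower}
\|Q(d,f)-T\|_F\ge\sigma_{n+1}(A)
\end{equation}
for every submatrix $A$ of an unfolding of $Q(d,f)$. For the power functions we choose the rows of $A$ by means of Fekete points.

\begin{proposition}\label{pr:nodes}
Let $n\ge1$ and $K=16n^4$. There are distinct integers $k_0,\dots,k_n\in[2,K]$ such that
$$\prod_{b\ne a}\Bigl|\frac1{k_a}-\frac1{k_b}\Bigr|\ge\frac1{2\sqrt{(2n+3)!}},\qquad a=0,\dots,n.$$
\end{proposition}

\begin{proof}
Let $p$ be a real monic polynomial of degree $n$. The polynomial $(u-1)p(u)$ is monic, so its norm with the weights $w_k$ is at least that of $P_{n+1}$. By Proposition~\ref{pr:classical}~\eqref{it:carlitz},
$$\sup_{k\ge2}|p(1/k)|\ge1/\sqrt{(2n+3)!}.$$
The points $1/k$ with $k>K$ lie in $J=[0,1/(4n^2)]$. Every point of $J$ is within $1/K=|J|/(4n^2)$ of the set $\{1/k:4n^2\le k\le K\}$. So Proposition~\ref{pr:classical}~\eqref{it:markov} gives
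\begin{equation}\label{eq:cheb}
\max_{2\le k\le K}|p(1/k)|\ge\frac1{2\sqrt{(2n+3)!}}.
\end{equation}
Choose integers $k_0,\dots,k_n\in[2,K]$ that maximize $\prod_{a<b}|1/k_a-1/k_b|$. For $p(u)=\prod_{b\ne a}(u-1/k_b)$ the maximum in \eqref{eq:cheb} is then attained at $k=k_a$.
\end{proof}

\begin{proposition}\label{pr:power}
Let $f(k)=k^{-\alpha}$, $\alpha\ge1$. There are constants $c,C>0$, depending only on $\alpha$, with the following property. If $n\ge1$ and $2^d\ge Cn^8$, then every tensor $T$ with tensor train ranks at most $n$ satisfies
$$\|Q(d,f)-T\|_F\ge\frac{c\,n^{-8\alpha-2}}{8^nn!}.$$
\end{proposition}

\begin{proof}
Take $K$ and $k_a$ from Proposition~\ref{pr:nodes} and put $x_a=k_a-1\ge1$. For a unit vector $\psi\in\mathbb R^{n+1}$ define
$$\Psi(y)=\sum_{a=0}^n\frac{\psi_a}{(x_a+y)^\alpha},\qquad\Phi(y)=\sum_{a=0}^n\frac{\psi_ax_a^{1-\alpha}}{x_a+y}.$$
We write $\|\cdot\|_\infty$ for the maximum norm on $[0,1]$.

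\emph{Reduction to the Cauchy kernel.} If $\alpha=1$, then $\Phi=\Psi$. If $\alpha>1$, differentiation of $((1-\tau)/(x+\tau y))^{\alpha-1}$ in $\tau$ shows that
$$\frac{x^{1-\alpha}}{x+y}=\int_0^1\frac{(\alpha-1)(1-\tau)^{\alpha-2}}{(x+\tau y)^\alpha}\,d\tau.$$
So $\Phi(y)$ is an average of the values $\Psi(\tau y)$ with respect to a probability measure. In both cases $\|\Phi\|_\infty\le\|\Psi\|_\infty$.

The polynomial $p(y)=\Phi(y)\prod_b(x_b+y)$ has degree at most $n$. By Proposition~\ref{pr:classical}~\eqref{it:markov},
$$|\psi_a|x_a^{1-\alpha}\prod_{b\ne a}|k_b-k_a|=|p(-x_a)|\le(4k_a)^n\|\Phi\|_\infty\prod_bk_b.$$
Dividing by $\prod_{b\ne a}(k_ak_b)$, we get
$$|\psi_a|x_a^{1-\alpha}\prod_{b\ne a}\Bigl|\frac1{k_a}-\frac1{k_b}\Bigr|\le4^nk_a\|\Psi\|_\infty.$$
Choose $a$ with $|\psi_a|\ge(n+1)^{-1/2}$. Proposition~\ref{pr:nodes} and the inequality $(2n+3)!\le(2n+3)^34^n(n!)^2$ give
\begin{equation}\label{eq:theta}
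\|\Psi\|_\infty\ge\frac{K^{-\alpha}}{2\sqrt{n+1}\;4^n\sqrt{(2n+3)!}}\ge\theta:=\frac{c_1n^{-4\alpha-2}}{8^nn!},
\end{equation}
where $c_1>0$ depends only on $\alpha$.

\emph{Passage to the grid.} The function $\Psi$ is analytic near the disc $|y-1/2|\le1$ and is bounded on it by $2^\alpha(n+1)$. Its Taylor polynomial of degree $D$ at $1/2$ therefore approximates it on $[0,1]$ with error at most $\omega=2^\alpha(n+1)2^{-D}$. Take $D=\gamma n^2$, where the positive integer $\gamma=\gamma(\alpha)$ is so large that $3\omega\le\theta/2$ for all $n\ge1$. Let $L$ be the power of two with $4D^2\le L<8D^2$. Applying Proposition~\ref{pr:classical}~\eqref{it:markov} to the Taylor polynomial, we obtain
$$\|\Psi\|_\infty\le2\max_{1\le j\le L}|\Psi(j/L)|+3\omega.$$
By \eqref{eq:theta}, $\max_j|\Psi(j/L)|\ge\theta/4$.

Now let $2^d\ge128\gamma^2n^8$, so that $2^d\ge KL$. The unfolding with $L$ columns contains the submatrix $A=(f(x_aL+j))_{0\le a\le n,\,1\le j\le L}$. The entries of $\psi^{\mathsf T}A$ are $L^{-\alpha}\Psi(j/L)$. Since $\psi$ was an arbitrary unit vector,
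$$\sigma_{n+1}(A)\ge\frac\theta{4L^\alpha}\ge\frac\theta{4(8\gamma^2n^4)^\alpha}.$$
It remains to use \eqref{eq:lower}.
\end{proof}

\begin{theorem}\label{th:power}
Let $f(k)=k^{-\alpha}$, $\alpha\ge1$. There is a constant $C_\alpha$ such that, for all $0<\varepsilon<1$ and all $d$ with $2^d\ge C_\alpha\rho(\varepsilon)^8$,
$$\rho(\varepsilon)-C_\alpha\le R(d,f,\varepsilon)\le\rho(\varepsilon)+20.$$
The upper estimate holds for every $d$.
\end{theorem}

\begin{proof}
The upper estimate is in Remark~\ref{rem:power}. Take $c,C$ from Proposition~\ref{pr:power} and fix an integer $m\ge8\alpha+2$ with $8^mc\ge1$. Put $C_\alpha=\max(C,m+1)$, $\rho=\rho(\varepsilon)$ and $n=\rho-1-m$. If $n<1$, there is nothing to prove. Otherwise, by the minimality of $\rho$,
$$1/\varepsilon>8^{\rho-1}(\rho-1)!\ge(8n)^m\,8^nn!.$$
Hence $c\,n^{-8\alpha-2}/(8^nn!)>\varepsilon$, and Proposition~\ref{pr:power} gives $R(d,f,\varepsilon)>n\ge\rho-C_\alpha$.
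\end{proof}

Finally, we show that a measure on both sides of the origin can require asymptotically twice this rank.

\begin{theorem}\label{th:two}
There is an absolute constant $C$ with the following property. For every sufficiently small $\varepsilon>0$ there is a moment sequence $f$, depending on $\varepsilon$, such that $\|f\|_1\le1$ and, with $\rho=\rho(\varepsilon)$,
$$R(d,f,\varepsilon)\ge2\rho-C\rho/\ln\rho\qquad\text{whenever }2^d\ge8\rho^2.$$
\end{theorem}

Such an $f$ consists of Fourier coefficients of the function $\sum_kf(k)e^{ikt}$, which is bounded by one. So it satisfies the assumptions of Theorem~\ref{th:upper} and of \cite[Theorem~1]{MS} with $M\le1$.

\begin{proof}
Let $n\ge2$ and let $L$ be the power of two with $2n\le L<4n$. For $a=1,\dots,2n$ put
$$\lambda_a=1+\frac a{2n},\qquad t_a=(-1)^ae^{-\lambda_a/L},\qquad z_a=t_a^L=e^{-\lambda_a}.$$
The moment sequence $f(k)=(16n^2)^{-1}\sum_at_a^{k-1}$ satisfies $\|f\|_1\le2n\cdot2L/(16n^2)\le1$. If $2^d\ge8n^2$, its unfolding with $L$ columns has the leading $2n\times2n$ block
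$$A=(16n^2)^{-1}\,\mathcal V(z)\,\mathcal V(t)^{\mathsf T},\qquad\mathcal V(x)=(x_a^i)_{0\le i<2n,\ 1\le a\le2n}.$$
The rows of $\mathcal V(x)^{-1}$ are the coefficient vectors of the Lagrange polynomials. For distinct nodes in $[-1,1]$ this gives, as in \cite{Gautschi},
$$\|\mathcal V(x)^{-1}\|_2\le\sqrt{2n}\;2^{2n-1}\max_a\prod_{b\ne a}|x_a-x_b|^{-1}.$$

If $N\ge2$ real points have consecutive gaps at least $h$, the product of the distances from the $a$-th point to the others is at least
$$h^{N-1}(a-1)!\,(N-a)!\ge(h/2)^{N-1}(N-1)!\ge\bigl(h(N-1)/(2e)\bigr)^{N-1}.$$
The $2n$ points $z_a$ have gaps at least $e^{-2}/(2n)$, so $\prod_{b\ne a}|z_a-z_b|\ge(4e^3)^{-2n}$. The $n$ points $t_a$ of each sign have gaps at least $e^{-1}/(4n^2)$, and points of opposite signs are at distance at least $2e^{-1/2}>1$. So $\prod_{b\ne a}|t_a-t_b|\ge(16e^2n)^{-n}$. It follows that
$$\sigma_{2n}(A)\ge(c_0/n)^n$$
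with an absolute constant $c_0\in(0,1)$.

Now take $n=\lfloor\rho(1-C'/\ln\rho)\rfloor$ with $C'=\ln(1/c_0)$. For small $\varepsilon$ we have $2\le n\le\rho$ and
$$n\ln(n/c_0)\le\rho\Bigl(1-\frac{C'}{\ln\rho}\Bigr)(\ln\rho+C')\le\rho\ln\rho<\ln\bigl(8^{\rho-1}(\rho-1)!\bigr)<\ln(1/\varepsilon).$$
Thus $\sigma_{2n}(A)>\varepsilon$, and \eqref{eq:lower} gives $R(d,f,\varepsilon)\ge2n$.
\end{proof}

\section{Comparison with numerical results}

Matveev and Smirnov computed the ranks produced by the TT-SVD algorithm for $\alpha=1.5$ and $\alpha=2.5$ \cite[Table~1]{MS}. Table~\ref{tab} places their maximal ranks for $d=30$ next to $\rho(\varepsilon)$; we have made no new experiments.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccccccc}
\hline
Accuracy $\varepsilon$&$10^{-2}$&$10^{-3}$&$10^{-4}$&$10^{-5}$&$10^{-6}$&$10^{-7}$&$10^{-8}$&$10^{-9}$\\
\hline
$\rho(\varepsilon)$&2&3&4&5&5&6&6&7\\
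Maximal rank, $\alpha=1.5$&3&3&4&5&5&6&6&7\\
Maximal rank, $\alpha=2.5$&2&3&3&4&4&5&6&6\\
\hline
\end{tabular}
\caption{The function \eqref{eq:rho} and the QTT-ranks reported in \cite{MS} for $d=30$.}
\label{tab}
\end{table}

Every maximal rank in their table, for $d$ from $12$ to $30$, differs from $\rho(\varepsilon)$ by at most one. This agreement is closer than our additive constants guarantee, and we have not tried to optimize those constants. Theorem~\ref{th:upper} is also consistent with two other features of these data: the maximal rank hardly depends on $d$, and the average rank decreases for large $d$.

\section{Conclusion}

For the power functions $k^{-\alpha}$ with $\alpha\ge1$, the optimal QTT-rank at Frobenius accuracy $\varepsilon$ equals $\rho(\varepsilon)$ up to an additive constant depending on $\alpha$, once $2^d\ge C_\alpha\rho(\varepsilon)^8$. In this range it is asymptotic to $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. For moment sequences with $\|H(f)\|_2\le1$, the worst-case rank over all $f$ and $d$ is $\rho(\varepsilon)+O(1)$ if the measure is required to lie on $[0,1]$. Without this requirement it lies between $2\rho-O(\rho/\ln\rho)$ and $2\rho+32$. We have not determined the lower-order term in this last case.

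\end{document}
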